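# Optimal Pricing for Network Games without Learning the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a monopolist must find out about a social network in order to price optimally when agents interact through a strictly concave function. In this model, the network agnostic price is known to be suboptimal even on undirected networks. We measure the missing information by the number of *price experiments*, each of which posts a price vector and observes the resulting equilibrium. On undirected networks, $\Theta(\log(1/\epsilon))$ experiments are necessary and sufficient for a deterministic strategy to earn a $1-\epsilon$ fraction of the full-information revenue. The constant depends only on the interaction function. It does not depend on the number of agents, the weights, the payoff parameters, or how close the network is to instability. On directed networks with $n$ agents, the answer is $\Theta(n)$, even for a fixed small $\epsilon$ and even with randomization.

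## I. Introduction

People consume more of many goods when their friends do. Network games describe such peer effects through the equilibrium of agents placed on a graph [1], [2], and a monopolist who knows the graph can profit by offering discounts to influential agents. In practice, however, the monopolist sees what each customer buys and rarely sees who influences whom.

When interaction is linear and the network is undirected, this ignorance is harmless, because the optimal prices do not depend on the network [3], [4]. Cai, Zhang and Wai [5] showed that this fails once peer effects have diminishing returns. They bounded from below the *price of information*, the ratio of the optimal revenue to the network agnostic revenue, and concluded that optimal pricing requires knowledge of the network. This leaves open how much knowledge is required and how hard it is to obtain.

This paper answers the question for a monopolist who can post prices and observe consumption. Identifying a network of $n$ agents in this way takes order $n$ experiments. We show that pricing an undirected network takes a number of experiments that does not grow with $n$ at all.

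Earlier work has valued network information in linear models [3], [6], [7] and has estimated influence from price and consumption data [8]. Bracale and Michailidis [9] learn nonlinear utilities when the network is known. Zhang, Parasnis and Amin [10] learn non-discriminatory welfare-maximizing prices by polling agents, with a query count that depends on heterogeneity and conditioning and is polynomial in the inverse accuracy. The closest query model is that of Roth, Ullman and Wu [11], who solve a class of Stackelberg games from observed responses with a number of queries polynomial in the dimension. The idea that symmetry lets a perturbed equilibrium replace an adjoint computation underlies equilibrium propagation [12]. The cost of lacking an adjoint has been studied for matrix-vector algorithms [13], [14]. Those lower bounds do not apply here, because an experiment returns the solution of a nonlinear system.

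Our results are as follows.

- On undirected networks, $O(\log(1/\epsilon))$ experiments suffice to earn a $1-\epsilon$ fraction of the optimal revenue. The bound involves neither the dimension nor a condition number, although the pricing problem can be arbitrarily ill-conditioned.
- Every deterministic strategy needs $\Omega(\log(1/\epsilon))$ experiments on undirected networks. This holds for each interaction function in our class, even when peer effects are weak.
- On directed networks, order $n$ experiments are necessary, even for randomized strategies, fixed accuracy and networks of rank one. Up to a constant factor, pricing is then as hard as learning the whole network.

Thus the network independence of [3], [4] survives nonlinear interaction in a weaker form. The optimal prices depend on the undirected network, but the number of experiments needed to find them can be bounded independently of it.

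## II. Network Game & Price Experiments

We use the model of [5]. There are $n$ agents and a weight matrix $G\in\mathbb R_+^{n\times n}$ with zero diagonal. The network is *undirected* if $G=G^\top$. Facing a price $p_i\in\mathbb R$, agent $i$ chooses a consumption level $x_i\ge0$ and receives

$$u_i(x;p_i)=\Big(a_i-p_i+\sum_jG_{ij}f(x_j)\Big)x_i-b_ix_i^2,\tag{1}$$

where $a_i,b_i>0$. Let $\mathcal B=2\,\mathrm{Diag}(b_1,\dots,b_n)$.

**Assumption 1.** The function $f\in C^2([0,\infty))$ is increasing and strictly concave, with $f(0)=0$ and $f'\le1$. There are $s,K>0$ such that

$$x|f''(x)|\le K(1-f'(x))\qquad\text{for }0<x\le2s.\tag{2}$$

Condition (2) only excludes degenerate behavior at the origin. It holds automatically if $f'(0)<1$, if $f''(0)<0$, or if $f$ is analytic at $0$. The functions $\ln(1+\nu x)/\nu$ used in [5] satisfy it with $K=1$, $s=1/\nu$ and $f'(s)=1/2$.

**Assumption 2.** The matrix $\mathcal B-\frac12(G+G^\top)$ is positive definite.

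This is weaker than the diagonal dominance assumed in [5], and we place no lower bound on the smallest eigenvalue. Lemma 1 below shows that each price vector $p$ induces a unique Nash equilibrium (NE) $x^{\sf NE}(p)$. Define

$$R(p)=p^\top x^{\sf NE}(p),\qquad J^\star=\max_pR(p).$$

The monopolist knows $b$ and $f$, but not $G$ or $a$. In an *experiment* she posts a price vector $p$ and observes $x^{\sf NE}(p)$ exactly. A *strategy* is a measurable rule that chooses experiments adaptively and then outputs a final price $\hat p$. This price is *$\epsilon$-optimal* if $R(\hat p)\ge(1-\epsilon)J^\star$. Our lower bounds hold even if she is also told $a$.

*Notation.* Scalar functions, products, inequalities and the maximum $x\vee y$ act on vectors entrywise. We put

$$\langle u,v\rangle=u^\top\mathcal Bv,\quad\|u\|^2=\langle u,u\rangle,\quad P=\mathcal B^{-1}G,\quad P^\dagger=\mathcal B^{-1}G^\top,\quad\bar a=\mathcal B^{-1}a.$$

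Thus $P^\dagger$ is the adjoint of $P$. We work with normalized prices $\pi=\mathcal B^{-1}p$ and write $X(\pi)=x^{\sf NE}(\mathcal B\pi)$.

## III. Main Results

We first express revenue in terms of consumption. We then give the strategy for undirected networks, followed by the lower bounds.

### A. Nash Equilibrium

Following [5], define the inverse demand and the revenue at a consumption vector $x\ge0$ by

$$\Pi(x)=\bar a-x+Pf(x),\qquad J(x)=\langle x,\Pi(x)\rangle.$$

We also need

$$\begin{aligned}g(x)&=\Pi(x)-x+f'(x)P^\dagger x,\\S(x,y)&=\langle\Pi(x)-\Pi(y),\,y-x\rangle,\\\Delta(x,y)&=f(x)+f'(x)(y-x)-f(y)\ge0.\end{aligned}$$

**Lemma 1.** *Under Assumptions 1 and 2, each $\pi$ induces a unique NE $y=X(\pi)$. Its revenue is $J(y)$, it satisfies $\Pi_i(y)=\pi_i$ whenever $y_i>0$, and*

$$\langle\Pi(y)-\pi,\,v-y\rangle\le0\qquad\text{for all }v\ge0.\tag{3}$$

*For all $x,y\ge0$, we have $S(x,y)\ge0$ and*

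$$J(y)-J(x)=\langle g(x),y-x\rangle-S(x,y)-\langle P^\dagger x,\Delta(x,y)\rangle.\tag{4}$$

*The function $J$ has a unique maximizer $x^\star$, which is the only zero of $g$. Moreover,*

$$J^\star=J(x^\star)\le a^\top x^\star,\qquad J^\star-J(y)\ge S(x^\star,y).\tag{5}$$

See Appendix A. The lemma adapts the reduction of [5] to Assumption 2. It shows that the optimal normalized price is

$$\pi^\star=x^\star-f'(x^\star)P^\dagger x^\star.\tag{6}$$

Experiments reveal the influence that agents *receive*, through $P$. The optimal price depends on the influence that they *exert*, through $P^\dagger$.

### B. Optimal Pricing on Undirected Networks

In this subsection $G=G^\top$, so $P^\dagger=P$. The letters $c,C$ denote positive constants that depend only on $K$ and $f'(s)$. Let

$$L=I-P,\qquad|v|_L=\langle v,Lv\rangle^{1/2},\qquad\phi(x)=x-f(x).$$

The function $\phi$ is convex and increasing. The spectrum of $P$ lies in $(-1,1)$, as shown in Appendix A. Hence

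$$\|Lv\|\le\sqrt2\,|v|_L,\qquad|v|_L\le\sqrt2\,\|v\|.\tag{7}$$

We can also write

$$\Pi(x)=\bar a-\phi(x)-Lf(x).\tag{8}$$

*1) Probing the Network.* The monopolist runs one preparatory experiment and records $\bar y=X(-2s\mathbf1)$. To *probe* a vector $r$, she picks $\delta>0$ small enough that $\tilde y=f^{-1}(f(\bar y)+\delta r)$ exists and satisfies $|\tilde y-\bar y|\le s\mathbf 1$. She then observes

$$y=X\big(-2s\mathbf1+\phi(\bar y)-\phi(\tilde y)\big)$$

and sets $w=(f(y)-f(\bar y))/\delta$.

**Lemma 2.** *A probe reveals both $w$ and $Lw$. More precisely,*

$$Lw=\frac{\phi(\tilde y)-\phi(y)}\delta,\qquad|r-w|_L\le\varrho\,|r|_L,\qquad\varrho:=\frac{2f'(s)}{1+f'(s)}<1.$$

See Appendix B. The identity for $Lw$ is exact, and the normalized prices used in probes always lie in $[-3s,-s]$.

*2) The Strategy.* The monopolist keeps an iterate $x$ and two vectors $u_1,u_2$ for which she knows $Lu_1$ and $\bar a-Lu_2$. From these she computes

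$$\begin{aligned}\hat m(x)&=x-Lu_1=Px+L(x-u_1),\\\hat\Pi(x)&=\bar a-Lu_2-\phi(x)=\Pi(x)+L(f(x)-u_2).\end{aligned}\tag{9}$$

The *error* of these estimates is $e=|x-u_1|_L+|f(x)-u_2|_L$.

To *refresh at $x$*, she repeats the following $N$ times. She probes $x-u_1$ and adds the resulting $w$ to $u_1$, then probes $f(x)-u_2$ and adds the resulting $w$ to $u_2$. By Lemma 2, she still knows $Lu_1$ and $\bar a-Lu_2$, and the error is multiplied by at most $\varrho^N$.

**Algorithm 1** (parameters $\mu\in(0,1]$, $N$ and $T$).

Observe $\bar y$ and $x=X(0)$. Set $u_1=0$ and $u_2=f(x)$. Since $\Pi(x)=0$, the vector $\bar a-Lu_2=\phi(x)$ is known. Repeat the following round $T$ times.

1. *Local step.* Solve the separable concave problem
$$z=\arg\max_{v\ge0}\ \langle\hat\Pi(x)-x,v-x\rangle+\langle\hat m(x)_+,f(v)-f(x)\rangle-3\|v-x\|^2,\tag{10}$$
and refresh at $z$.
2. *Market step.* Post $\pi=z-f'(z)\hat m(z)$ and observe $y=X(\pi)$.
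3. *Update.* Set $x_i=z_i+\mu(y_i-z_i)$ if $z_i<s$, and $x_i=z_i$ otherwise. Refresh at $x$.

Output $\hat p=\mathcal B\hat\Pi(x)$.

**Theorem 1.** *Let $f$ satisfy Assumption 1. There are $\mu$, $N$ and $C$, depending only on $K$ and $f'(s)$, with the following property. For every $\epsilon\in(0,1/2]$, Algorithm 1 with $T=\lceil C\log(1/\epsilon)\rceil$ outputs an $\epsilon$-optimal price for all $n$, $a$, $b$ and all undirected networks satisfying Assumption 2. It uses $2+(4N+1)T=O(\log(1/\epsilon))$ experiments.*

See Appendix D. For the whole family $\ln(1+\nu x)/\nu$, the constants are absolute.

The algorithm does not learn the network. Suppose that all off-diagonal weights are positive and that $k<(n-1)/2$ responses $y^1,\dots,y^k$ have been observed. Counting dimensions gives a nonzero symmetric matrix $E$ with zero diagonal and $Ef(y^l)=0$ for all $l$. Adding a small multiple of $E$ to $G$ changes none of the responses.

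*3) Independence of the Condition Number.* The local step is a proximal gradient step, which can be very slow near instability. The market step evaluates (6) at the current iterate and lets the agents solve the ill-conditioned system. To analyze it, we use

$$Q(x,y)=|y-x|_L^2+\langle\phi'(x\vee y),(y-x)^2\rangle,$$

which is modeled on the quasi-norms used for the $p$-Laplacian [15].

**Lemma 3.** *For all $x,y,v\ge0$:*

*(a)* $cQ(x,y)\le S(x,y)\le2Q(x,y)$ *and* $|f(y)-f(x)|_L\le2\sqrt{Q(x,y)}$.

*(b)* $\langle\Pi(x)-\Pi(y),v-x\rangle\le Q(x,y)+3\sqrt{Q(x,y)Q(x,v)}$.

*(c)* $\|\Delta(x,y)\|\le\sqrt{Q(x,y)}$ *and* $\langle x\mathbf1_{\{x<s\}},\Delta(x,y)\rangle\le CQ(x,y)$.

See Appendix C. Part (b) implies that a small market response certifies near-optimality. Part (c) controls the curvature of revenue for agents with low consumption. The local step handles the remaining agents.

### C. Lower Bounds

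With linear interaction, a monopolist who knows $a$ needs no experiments on undirected networks. Under Assumption 1, the rate in Theorem 1 is the best possible for deterministic strategies.

**Theorem 2.** *Let $f$ satisfy Assumption 1. There is $c_0\in(0,1)$, depending only on $f$, such that the following holds for all $k\ge1$ and $n\ge6(k+1)(k+2)$. For $\mathcal B=I$ and a suitable known $a$, every deterministic strategy with fewer than $k$ experiments loses at least a fraction $c_0^k$ of the optimal revenue on some undirected network with row sums at most $1/8$.*

The proof, in Appendix E, constructs a resisting oracle in the spirit of [16]. Because $f$ is nonlinear, the optimality condition involves the action of $G$ on two vectors, $x^\star$ and $f(x^\star)$. An experiment reveals its action on only one. The adversary uses the remaining direction to pass the uncertainty to a fresh group of agents.

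**Theorem 3.** *Let $f$ satisfy Assumption 1.*

*(a) On every network satisfying Assumption 2, $n+1$ experiments suffice to find the optimal price.*

*(b) There is $c_1>0$, depending only on $f$, such that the following holds for all $k\ge1$, $n\ge4k$, $\gamma\in(0,1/2]$ and $\epsilon\le c_1\gamma^2$. For $\mathcal B=I$ and a suitable known $a$, every randomized strategy with fewer than $k$ experiments is $\epsilon$-optimal with probability at most $2^{-k}$ on some directed network. That network has rank at most one, and its row and column sums are at most $\gamma$.*

See Appendix F. Part (b) reduces pricing to the recovery of a vector from adaptive linear measurements, a classical subject of information-based complexity [17].

**Corollary 1.** *Fix $f$ satisfying Assumption 1 and let $\epsilon$ be sufficiently small. The worst-case number of experiments that a deterministic strategy needs for $\epsilon$-optimal pricing is $\Theta(n)$ on directed networks. It is $\Theta(\log(1/\epsilon))$ on undirected networks, provided that $n$ is at least a constant multiple of $\log^2(1/\epsilon)$.*

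## IV. Analytical Example

The following example shows that the ill-conditioned regime covered by Theorem 1 matters for revenue.

**Ring Graph.** Take $f(x)=\ln(1+x)$, $\mathcal B=I$, $a_i=a\in(0,1)$, and a ring of even length with edge weights $(1-a)/2$. The optimum is uniform by symmetry. At a uniform consumption level $x$, the revenue per agent is

$$ax-x^2+(1-a)x\ln(1+x)=ax-\tfrac12x^3+O(ax^2+x^4).$$

As $a\to0$, we get $x^\star\sim\sqrt{2a/3}$ and $p^\star\sim2a/3$. The network agnostic price $a/2$ induces consumption asymptotic to $\sqrt a$. The price of information therefore tends to $\frac43\sqrt{2/3}\approx1.089$. Meanwhile, the extreme eigenvalues of $-\nabla^2J(x^\star)$ are asymptotic to $\sqrt{6a}$ and $4$, so the condition number diverges.

The market step is unaffected. With exact estimates, it maps the level $\zeta\sqrt a$ to $\big(\sqrt{2(1-\zeta^2)_+}+o(1)\big)\sqrt a$. The limiting map does not depend on $a$. Its slope at the fixed point is $-2$, which explains the damping factor $\mu$.

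## V. Conclusions

Under concave interaction, optimal prices depend on the network. If influence is reciprocal, logarithmically many experiments supply the required information, whatever the size or conditioning of the network. If it is not, pricing can be as hard as identifying the network.

Our upper bound assumes exact observations and a known interaction function. Noisy observations and unknown $f$ are left for future work. We also leave open whether randomization can beat the bound of Theorem 2.

## Appendix

### A. Proof of Lemma 1

Let $v\ge0$ be a Perron vector of $P$, with eigenvalue equal to the spectral radius $\rho(P)$. Then $\rho(P)v^\top\mathcal Bv=v^\top Gv<v^\top\mathcal Bv$, so $\rho(P)<1$. The best response map is $x\mapsto(\bar a-\pi+Pf(x))_+$. Its $l$-th iterates at $x$ and $x'$ differ entrywise by at most $P^l|x-x'|$. Some iterate is therefore a contraction, and there is a unique NE.

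The fixed point condition says that $\Pi(y)\le\pi$, with equality where $y_i>0$. This gives (3) and $\langle\pi,y\rangle=J(y)$. It also gives $X(\Pi(x))=x$ for all $x\ge0$, so $J^\star=\sup J$.

With $h=y-x$, expanding $J$ gives

$$J(y)-J(x)=\langle\Pi(x)-x,h\rangle+\langle P^\dagger x,f(y)-f(x)\rangle-S(x,y),\tag{11}$$

which is (4). Since $f$ is 1-Lipschitz,

$$S(x,y)\ge\|h\|^2-\langle|h|,P|h|\rangle.\tag{12}$$

The right side is a positive definite form in $|h|$ by Assumption 2. Hence $J(x)=a^\top x-S(0,x)$ attains its maximum at some $x^\star$, and $J(x^\star)\le a^\top x^\star$.

We have $\partial J/\partial x_i=2b_ig_i(x)$, which is positive when $x_i=0$. So $x^\star>0$ and $g(x^\star)=0$. By (4), every zero $x$ of $g$ satisfies $J(x)-J(y)\ge S(x,y)$, which is positive for $y\ne x$. This proves uniqueness and (5). ∎

### B. Proof of Lemma 2

The best response formula gives $\bar y\ge2s\mathbf1$, so $\tilde y\ge s\mathbf1$. Since $\phi$ is 1-Lipschitz, the probing price lies in $[-3s,-s]^n$, and so $y\ge s\mathbf1$. Both equilibria are positive, which implies

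$$\Pi(\bar y)-\Pi(y)=\phi(\tilde y)-\phi(\bar y).$$

By (8), the left side equals $\delta Lw+\phi(y)-\phi(\bar y)$. This proves the formula for $Lw$.

Let $r'=r-w=(f(\tilde y)-f(y))/\delta$. On $[s,\infty)$ we have $\phi'/f'\ge\lambda:=1/f'(s)-1$. Cauchy's mean value theorem gives $Lw=\Lambda r'$ for a diagonal matrix $\Lambda$ with entries at least $\lambda$. By (7),

$$|r'|_L|r|_L\ge\langle r',Lr\rangle=|r'|_L^2+\langle r',\Lambda r'\rangle\ge(1+\lambda/2)|r'|_L^2.$$

Finally, $(1+\lambda/2)^{-1}=\varrho$. ∎

### C. Proof of Lemma 3

By (2), $\phi'(t)t^{-K}$ is nonincreasing on $(0,s]$. Integration gives $\phi(t)/t\ge\phi'(t)/(K+1)$ there. For $t\ge s$, convexity gives $\phi(t)/t\ge\phi'(s)/(K+1)$. Since $\phi'\le1$, we obtain $\phi(t)/t\ge c\,\phi'(t)$ for all $t>0$.

Put $h=y-x$, $q=\phi(y)-\phi(x)$ and $\omega=\phi'(x\vee y)$. A secant of $\phi$ with right endpoint $t$ has slope between $\phi(t)/t$ and $\phi'(t)$. Therefore $q=\bar\omega h$ with $c\,\omega\le\bar\omega\le\omega\le1$. In particular,

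$$\|q\|^2\le\langle h,q\rangle,\qquad c\langle\omega,h^2\rangle\le\langle h,q\rangle\le\langle\omega,h^2\rangle.$$

By (8), $\Pi(x)-\Pi(y)=L(h-q)+q$.

(a) We have $S(x,y)=|h|_L^2+\langle h,q\rangle-\langle Lh,q\rangle$, and

$$|\langle Lh,q\rangle|\le\sqrt2\,|h|_L\|q\|\le\tfrac1{\sqrt2}\big(|h|_L^2+\langle h,q\rangle\big).$$

This gives both bounds on $S$. Also, $|f(y)-f(x)|_L=|h-q|_L\le|h|_L+\sqrt2\|q\|\le\sqrt{3Q(x,y)}$.

(b) By (a), $\langle L(h-q),v-x\rangle\le2\sqrt{Q(x,y)Q(x,v)}$. It remains to bound $\langle q,v-x\rangle$.

If $y_i>x_i\vee v_i$, then $q_i(v_i-x_i)\le q_ih_i$. These coordinates contribute at most $Q(x,y)$. At every other coordinate, $\omega_i\le\phi'(x_i\vee v_i)$, so

$$|q_i(v_i-x_i)|\le\sqrt{\omega_i}\,|h_i|\cdot\sqrt{\phi'(x_i\vee v_i)}\,|v_i-x_i|.$$

By Cauchy–Schwarz, these coordinates contribute at most $\sqrt{Q(x,y)Q(x,v)}$.

(c) We have $\Delta=(\bar\omega-\phi'(x))h$, and both $\bar\omega$ and $\phi'(x)$ lie between $0$ and $\omega$. So $0\le\Delta\le\omega|h|$, which gives the first claim.

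Now let $x_i<s$. If $|h_i|\ge x_i/2$, then $x_i\Delta_i\le2\omega_ih_i^2$. Otherwise, the segment from $x_i$ to $y_i$ lies in $[x_i/2,2s]$. On that segment, (2) gives $|f''|\le2K\omega_i/x_i$, and Taylor's theorem gives $x_i\Delta_i\le K\omega_ih_i^2$. Summing proves the second claim. ∎

### D. Proof of Theorem 1

Write $\Gamma(x)=J^\star-J(x)$. Consider a round that starts at $x$, produces $z$, $\pi$ and $y$, and ends at $x^+$. Let $e_0$ be the error at the start. Let $e_1$ and $e_2$ be the errors after the refreshes at $z$ and $x^+$. Set

$$\ell=\|z-x\|,\qquad h=y-z,\qquad A=\langle\Pi(z)-\pi,h\rangle.$$

Until $\mu$ and $N$ are fixed, constants do not depend on them.

*Step 1: the local step.* Since $Px\ge0$, (7) and (9) give

$$\|\hat\Pi(x)-\Pi(x)\|+\|\hat m(x)_+-Px\|\le\sqrt2\,e_0.$$

The optimal value of (10) is nonnegative, and $S(x,z)\le2\ell^2$. By (11),

$$J(z)-J(x)\ge\ell^2-\sqrt2\,e_0\ell\ge\tfrac12\ell^2-e_0^2.\tag{13}$$

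The first-order condition for (10) says that

$$\zeta:=\hat\Pi(x)-x+f'(z)\hat m(x)_+-6(z-x)\le0,$$

with equality where $z_i>0$. Let $\xi=g(z)-\zeta$. Then

$$\xi=\Pi(z)-\hat\Pi(x)+f'(z)\big(Pz-\hat m(x)_+\big)+5(z-x),$$

so $\|\xi\|\le8\ell+\sqrt2\,e_0$. Using $g(z)\le\xi$ and $\Pi(z)\ge-z$, we obtain

$$g_i(z)=\xi_i\ \text{ if }z_i\ge s,\qquad f'(s)(Pz)_i\le\xi_i+2z_i\ \text{ if }z_i<s.\tag{14}$$

*Step 2: the market response bounds the remaining revenue.* We have

$$A=S(z,y)+\langle\Pi(y)-\pi,y-z\rangle.$$

Both terms are nonnegative, the second by (3). Each is therefore at most $A$, and Lemma 3(a) gives $Q(z,y)\le CA$.

By (9), $g(z)=\Pi(z)-\pi-f'(z)Lr$, where $r=z-u_1$ satisfies $|r|_L\le e_1$. Write $f'=1-\phi'$ and use (7). For every $v\ge0$,

$$|\langle f'(z)Lr,v-z\rangle|\le e_1\big(|v-z|_L+\sqrt2\,\|\phi'(z)(v-z)\|\big)\le2e_1\sqrt{Q(z,v)}.\tag{15}$$

Let $Q^\star=Q(z,x^\star)$. Lemma 3(b) and (3) give

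$$\begin{aligned}\langle\Pi(z)-\pi,x^\star-z\rangle&=\langle\Pi(z)-\Pi(y),x^\star-z\rangle+\langle\Pi(y)-\pi,x^\star-y\rangle+\langle\Pi(y)-\pi,y-z\rangle\\&\le CA+C\sqrt{AQ^\star}.\end{aligned}$$

Combining this with (4), (15) and Lemma 3(a), we get

$$\Gamma(z)\le CA+\big(C\sqrt A+2e_1\big)\sqrt{Q^\star}-cQ^\star\le C(A+e_1^2).\tag{16}$$

*Step 3: the update gains a constant fraction of $A$.* Let $\tilde h=h\mathbf1_{\{z<s\}}$, so that $x^+=z+\mu\tilde h\ge0$. Then

$$\|h-\tilde h\|^2\le Q(z,y)/\phi'(s)\le CA.$$

Hence $|\tilde h|_L\le C\sqrt A$. Since $z\vee x^+\le z\vee y$, it follows that

$$Q(z,x^+)\le C\mu^2A.\tag{17}$$

By (15) and the first part of (14),

$$\langle g(z),\tilde h\rangle=\langle g(z),h\rangle-\langle\xi,h-\tilde h\rangle\ge A-C(e_1+\|\xi\|)\sqrt A.$$

The vector $\Delta(z,x^+)$ is nonnegative and supported on $\{z<s\}$. The second part of (14), Lemma 3(c) and (17) give

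$$\langle Pz,\Delta(z,x^+)\rangle\le C\mu\|\xi\|\sqrt A+C\mu^2A.$$

Substitute these bounds and $S(z,x^+)\le C\mu^2A$ into (4). By Young's inequality,

$$\begin{aligned}J(x^+)-J(z)&\ge\mu A-C\mu^2A-C\mu(\ell+e_0+e_1)\sqrt A\\&\ge\mu A-C'\mu^2A-\tfrac14\ell^2-e_0^2-e_1^2.\end{aligned}$$

Fix $\mu=\min\{1,1/(2C')\}$ and put $E=e_0^2+e_1^2$. Then

$$J(x^+)-J(z)\ge\tfrac\mu2A-\tfrac14\ell^2-E.\tag{18}$$

*Step 4: contraction.* Let $W=\ell^2+A$. Combining (18) with (13), and separately with (16), gives

$$\Gamma(x^+)\le\Gamma(x)-\tfrac\mu4W+2E,\qquad\Gamma(x^+)\le C_1(W+E),$$

for some $C_1\ge1$. Add $\kappa:=\mu/(8C_1)$ times the second inequality to the first:

$$(1+\kappa)\Gamma(x^+)\le\Gamma(x)-\tfrac\mu8W+3E.$$

By Lemma 2, (7), Lemma 3(a) and (17),

$$e_1\le\varrho^N(e_0+3\ell),\qquad e_2\le\varrho^N\big(e_1+C\sqrt A\big).$$

Thus $e_1^2+e_2^2\le C_2\varrho^{2N}(e_0^2+W)$. Fix $N$ so that $8C_2\varrho^{2N}\le\mu/8$. Then

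$$(1+\kappa)\big(\Gamma(x^+)+4e_2^2\big)\le\Gamma(x)+3e_0^2-\tfrac\mu8W+8(e_1^2+e_2^2)\le\Gamma(x)+4e_0^2.$$

So every round divides $V:=\Gamma(x)+4e^2$ by at least $1+\kappa$.

*Step 5: initialization.* At $x^0=X(0)$ we have $\Pi(x^0)=0$, $\Gamma(x^0)=J^\star$ and $e=|x^0|_L$. Each entry of $\Pi$ is concave, so $\Pi(x^0/2)\ge\bar a/2$ and $J^\star\ge\frac14\langle\bar a,x^0\rangle$. Hence

$$e^2\le Q(0,x^0)\le CS(0,x^0)=C\langle\bar a,x^0\rangle\le4CJ^\star.$$

After $T$ rounds, $V\le C(1+\kappa)^{-T}J^\star$.

*Step 6: the final price.* Let $x$ be the last iterate, $y=X(\hat\Pi(x))$ and $Q'=Q(x^\star,y)$. By (5) and Lemma 3(a), $Q(x^\star,x)\le CV$. By (3), (9) and Lemma 3(b),

$$cQ'\le S(x^\star,y)\le\langle\Pi(x^\star)-\hat\Pi(x),y-x^\star\rangle\le CV+C\sqrt{VQ'}.$$

Therefore $Q'\le CV$. Apply (4) at $x^\star$, write $Px^\star=x^\star-Lx^\star$, and use Lemma 3(a) and (c):

$$\Gamma(y)\le CQ'+\big(\|x^\star\mathbf1_{\{x^\star\ge s\}}\|+\|Lx^\star\|\big)\sqrt{Q'}.$$

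Both norms are at most $C\sqrt{Q(x^\star,0)}$, and $Q(x^\star,0)\le C\Gamma(0)=CJ^\star$ by (5). Consequently,

$$J^\star-R(\hat p)=\Gamma(y)\le C\big(V+\sqrt{VJ^\star}\big)\le C(1+\kappa)^{-T/2}J^\star.$$

This proves the theorem. ∎

### E. Proof of Theorem 2

Three observations apply to both lower bounds.

First, we count the final price as one more experiment. We may then assume that there are exactly $k$ experiments, with responses $y^1,\dots,y^k$, and that the revenue earned is $J(y^k)$.

Second, if $\mathcal B=I$ and all row and column sums of $G$ are at most $1/2$, then (5) and (12) give

$$J^\star-J(y)\ge\tfrac12\|y-x^\star\|^2.\tag{19}$$

Third, it suffices to treat the smallest allowed $n$. Additional isolated agents with sufficiently small $a_i$ reveal nothing, do not reduce the loss, and at most double $J^\star$.

*The networks.* For $\tau\in\{1,2,3\}$, let $I_\tau=[\tau,\tau+\frac12]$. By strict concavity, the intervals $f'(I_\tau)$ are separated by some $\sigma\in(0,1]$. Put

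$$M=\max_{[1,4]}|f''|,\qquad\gamma=\frac1{96(1+M)},\qquad m=2k+2.$$

There are layers $0,\dots,k+1$. Each layer has three cells of $m$ agents, one cell of each type $\tau$. Agents of type $\tau$ have $a_i=2\tau$. Call $G$ *admissible* if it is symmetric, links only consecutive layers, and has entries in $[0,2\gamma/m]$. Its row sums are then at most $12\gamma\le1/8$.

For admissible $G$, consider

$$\Phi_G(x)=\tfrac12\big(a+Gf(x)+f'(x)Gx\big).$$

On $[1,4]^n$, its coordinates of type $\tau$ take values in $[\tau,\tau+48\gamma]\subset I_\tau$. Its Lipschitz constant in the maximum norm is at most $12\gamma(1+2M)\le1/2$. Its fixed point is a zero of $g$, so it equals $x^\star(G)$.

We use one elementary fact. If $d,d'\in[0,1]$ and $|d-d'|\ge\sigma$, then the inverse of $H=\begin{pmatrix}1&d\\1&d'\end{pmatrix}$ has entries of size at most $1/\sigma$. Hence

$$\|Hu\|_\infty\ge\tfrac\sigma2\|u\|_\infty,\qquad\|H^\top u\|_\infty\ge\tfrac\sigma2\|u\|_\infty.\tag{20}$$

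*The invariant.* For $t=0,\dots,k$, we construct an admissible $G^t$ and a vector $v^t\in[-1,1]^n$ supported on layer $t$, such that:

1. For every $l\ge t$, all weights between layers $l$ and $l+1$ equal $\gamma/m$.
2. The vector $v^t$ is orthogonal to $f(y^1),\dots,f(y^t)$, where $y^1,\dots,y^t$ are the first $t$ responses when the strategy is run on $G^t$.
3. With $x=x^\star(G^t)$,
$$\delta_t:=\tfrac1m\max\big\{|(v^t)^\top x|,\,|(v^t)^\top f(x)|\big\}\ge(\gamma\sigma^2/48)^t.$$

For $t=0$, give every link between consecutive layers the weight $\gamma/m$, and let $v^0$ be the indicator of one cell in layer $0$.

*A perturbation that the strategy has not detected.* Suppose that the invariant holds for some $t\le k$, and write $v=v^t$. For each $\tau$, consider the polytope of vectors in $[-1,1]^n$ that are supported on cell $\tau$ of layer $t+1$ and are orthogonal to $\mathbf1,f(y^1),\dots,f(y^t)$. Let $w^\tau$ be a vertex of this polytope. At least $m-t-1\ge m/2$ of its entries equal $\pm1$. Set

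$$w=w^1+w^2+w^3,\qquad G'=G^t+\tfrac\gamma m(vw^\top+wv^\top).$$

Then $G'$ is admissible, and $G'f(y^l)=G^tf(y^l)$ for $l\le t$. By uniqueness of the NE and induction on $l$, the first $t$ experiments have the same prices and responses on both networks.

Let $x'=x^\star(G')$. By property 1 and uniqueness, $x$ is constant on each cell of layer $t+1$. Thus $(w^\tau)^\top x=(w^\tau)^\top f(x)=0$ for every $\tau$, and

$$\|x'-x\|_\infty\le2\|\Phi_{G'}(x)-x\|_\infty\le2\gamma\delta_t.$$

Put $A_0=v^\top f(x')/m$ and $A_1=v^\top x'/m$. Since $\|v\|_1\le3m$,

$$\max\{|A_0|,|A_1|\}\ge(1-6\gamma)\delta_t\ge\delta_t/2.$$

By (20), at most one type $\tau$ has a slope $d\in f'(I_\tau)$ with $|A_0+A_1d|<\sigma\delta_t/4$. Choose two types with no such slope and call them *good*. For a good type, $A_0+A_1d$ has constant sign on $f'(I_\tau)$.

*The effect on the optimum.* For $j$ in layer $t+1$, the numbers $\alpha=(G^tf(x'))_j$ and $\beta=(G^tx')_j$ do not depend on $j$ and lie in $[0,48\gamma]$. The function $\Psi(u)=2u-\beta f'(u)$ has derivative in $[2,3]$ on $[1,4]$. If $j$ has type $\tau$, the equation $x'=\Phi_{G'}(x')$ reads

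$$\Psi(x'_j)=2\tau+\alpha+\gamma w_j\big(A_0+A_1f'(x'_j)\big).$$

Since $\alpha+\beta\le1$, there is $\bar x_\tau\in I_\tau$ with $\Psi(\bar x_\tau)=2\tau+\alpha$. By the mean value theorem,

$$w_j(x'_j-\bar x_\tau)=\gamma w_j^2\,\frac{A_0+A_1f'(x'_j)}{\psi_j},\qquad\psi_j\in[2,3].$$

For a good type, the nonzero terms of this form all have the same sign. Sum over the cell and use $w^\tau\perp\mathbf1$. With $\chi_\tau=(w^\tau)^\top x'/m$, we get

$$|\chi_\tau|\ge\frac{\gamma\sigma\delta_t}{24},\qquad\frac{(w^\tau)^\top f(x')}m=d_\tau\chi_\tau\quad\text{for some }d_\tau\in f'(I_\tau).\tag{21}$$

Here $d_\tau$ is a weighted average of the secant slopes of $f$ between $\bar x_\tau$ and the points $x'_j$.

*The induction step.* If $t<k$, put $G^{t+1}=G'$ and let $y^{t+1}$ be the next response. Let $\tau,\tau'$ be the good types. Choose $\lambda,\lambda'$ with $\max\{|\lambda|,|\lambda'|\}=1$ such that

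$$v^{t+1}=\lambda w^\tau+\lambda'w^{\tau'}$$

is orthogonal to $f(y^{t+1})$. Properties 1 and 2 hold. Apply the second inequality in (20) with slopes $d_\tau,d_{\tau'}$ and $u=(\lambda\chi_\tau,\lambda'\chi_{\tau'})$. By (21), $\delta_{t+1}\ge\gamma\sigma^2\delta_t/48$, which gives property 3.

*Conclusion.* At $t=k$, the networks $G^k$ and $G'$ give the same final response $y^k$. Since $(w^\tau)^\top x=0$ and $\|w^\tau\|\le\sqrt m$, (21) gives

$$\|x'-x\|\ge\sqrt m\,\gamma\sigma\delta_k/24.$$

By (19), the loss is at least $\|x'-x\|^2/8$ on one of the two networks. On both, $J^\star\le a^\top x^\star\le24n=72m(k+2)$. The relative loss is therefore at least

$$\frac{(\gamma\sigma/24)^2\,(\gamma\sigma^2/48)^{2k}}{576(k+2)}.$$

This is at least $2c_0^k$ for a suitable $c_0>0$, which leaves room for the isolated agents. ∎

### F. Proof of Theorem 3

(a) Every price $\pi\le0$ induces a positive equilibrium $y$, and so reveals $\bar a+Pf(y)=y+\pi$. Start with $y^0=X(0)$. Let $U$ be the span of the differences $f(y)-f(y^0)$ observed so far. The monopolist knows $P$ on $U$, and hence knows the set

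$$\{\Pi(y):y>0,\ f(y)\in f(y^0)+U\}.$$

If $U\ne\mathbb R^n$, this set is a $C^1$ image of a lower-dimensional set, so it has measure zero. Posting a negative price outside it increases $\dim U$. After $n$ such experiments she knows $P$ and $\bar a$, and can maximize $J$.

(b) Let $m=2k$, $n=2m$ and $a=2\cdot\mathbf1$. Divide the agents into $m$ influencers and $m$ followers. Draw $w$ uniformly from $[0,1]^m$. Set $G_{ij}=\gamma w_j/m$ when $i$ is a follower and $j$ is an influencer, and $G_{ij}=0$ otherwise. This matrix has the stated rank and row and column sums.

At a price $p$, influencer $j$ consumes $(2-p_j)_+$. The whole response is therefore determined by $p$ and the single number $\sum_jw_jf((2-p_j)_+)$. Thus the $k$ experiments can be simulated by $k$ adaptive linear measurements of $w$.

*A good price reveals $w$.* The equation $g(x^\star)=0$ gives $1\le x_i^\star\le1+\gamma\|x^\star\|_\infty$. So $x^\star\in[1,2]^n$ and $J^\star\le4n$. For an influencer $j$, the same equation gives $w_j=\Omega_j(x^\star)$, where

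$$\Omega_j(x)=\frac{2(x_j-1)}{\gamma\,\bar x\,f'(x_j)}$$

and $\bar x$ is the mean consumption of the followers. The map $x\mapsto\bar x$ is $m^{-1/2}$-Lipschitz. Hence $\Omega$ is $(C_f/\gamma)$-Lipschitz on $[1,2]^n$ in the Euclidean norm, for a constant $C_f$ that depends only on $f$.

Let $\hat w$ be the value of $\Omega$ at the projection of $y^k$ onto $[1,2]^n$. If the final price is $\epsilon$-optimal, (19) gives

$$\|\hat w-w\|^2\le16C_f^2\,\epsilon m/\gamma^2.$$

For sufficiently small $c_1$, it follows that $\|\hat w-w\|\le\sqrt m/72$.

*Few measurements cannot reveal $w$.* Fix the random choices of the strategy. We may assume that the measurement vectors are orthonormal, by applying Gram–Schmidt and replacing redundant measurements with new ones. Their outcomes form a vector $\theta\in\mathbb R^k$ with $\|\theta\|\le\|w\|\le\sqrt{2k}$, and $\hat w$ is a function of $\theta$.

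The vectors $w$ that produce a given $\theta$ lie in an affine subspace of dimension $m-k=k$. Those on which the strategy succeeds lie in a ball of radius $\sqrt{2k}/72$ in that subspace. A $k$-dimensional ball of radius $r$ has volume at most $(18r^2/k)^{k/2}$. Applying Fubini's theorem one measurement at a time, the set of successful $w$ has volume at most

$$6^k\cdot(6/72)^k=2^{-k}.$$

The cube $[0,1]^m$ has volume one. Averaging over the random choices of the strategy shows that the success probability is at most $2^{-k}$ for some $w$. ∎
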